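# Harmonic-Mean Noise Is the Optimal Data Augmentation for Portfolio Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem studied here is how to augment a single price history when training a network to construct a portfolio. Ziyin, Minami and Imajo proposed noise of strength $\sqrt{|r_t|}$, based on an analysis of one asset with known parameters. We find the best augmentation out of sample, in the limit of a small per-period Sharpe ratio. It is Gaussian noise whose covariance is the harmonic mean of the hidden return covariance, given both earlier and later returns in the training set. An interpolating network trained with this noise attains, to leading order and with the exact constant, the highest expected utility of any algorithm. The result allows any fixed number of assets and stationary volatility with arbitrary memory. It is uniform over the horizon and over all bounded networks, whose inputs may be past returns. The optimal noise is essentially unique. The square-root rule is in general not optimal, but it is the unique minimax rule when only a lower bound on the mean reciprocal volatility is known.

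## 1 Introduction

A market supplies one price history, and a large network can memorize it. Data augmentation is a common remedy. Ziyin, Minami and Imajo [24] turned the choice of augmentation into a decision problem: choose the one whose trained portfolio has the highest true utility. For geometric Brownian motion (GBM), their analysis suggests noise of variance proportional to $|r_t|$.

That analysis leaves the main question open. Its dynamic portfolios are evaluated on the training dates, its noise is tuned with the true drift, and it compares only a few injection rules. The problems of finding the best augmentation, a multi-asset rule, and a minimax augmentation are posed in [24, §4.6, §B.2, §C.2]. It is also unclear whether any noise injection can compete with a generative model or with exact Bayesian inference.

We answer these questions when the drift is small relative to the volatility, as it is for daily returns. If $\Sigma_t$ is the hidden covariance of the return $r_t$, one should inject noise with covariance

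$$V_t=\Big(\mathbb E\big[\Sigma_t^{-1}\mid \ldots,r_{t-1},r_t,r_{t+1},\ldots\big]\Big)^{-1},$$

computed as if there were no drift. Our contributions are (1) to prove that no algorithm does better out of sample, to leading order; (2) to compute the exact loss of the other injection rules; and (3) to identify the square-root rule as the minimax one. **Organization**: Section 2 reviews related works, and Section 3 sets up the market. Section 4 contains the main results, and Section 5 treats approximate or unknown volatility models. The longer proofs are in the appendix.

## 2 Related Works

**Data augmentation and finance.** Augmentation has been analyzed as regularization [3], as kernel learning [8], and through its effect on limit distributions [10]. Generative models for returns are developed in [23], and their limits for portfolio construction are discussed in [6]. Heavily parametrized ridge strategies are analyzed in [15]. These works do not identify an augmentation that is optimal among all algorithms.

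**Weak signals in non-Gaussian noise.** Our noise makes the network fit the score of the returns. Applying a Gaussian method to score-transformed data is an old idea. Goggin [9] proved its asymptotic optimality for a linear filtering problem, and Banerjee and Gurvich [1] obtained rates. Channel universality gives related results in high dimensions [17], in a general form due to Zou and Reeves [25]. These are the closest theorems to ours, and they assume independent noise or independent likelihood terms. Volatility clustering and the use of past returns as inputs both break that independence. For noise with memory, weak-signal expansions of mutual information appear in [16, 21]. Our theorem allows an arbitrary prior, arbitrary feedback, and stationary volatility without mixing, all at once. Unlike [1, 25], it gives no rate.

**Tools.** The proof follows the link between information and causal estimation [14] and the entropy method for filters [7]. It also separates signs from magnitudes, as sign tests do [5]. Conditional precisions are familiar as weights in robust regression [18]. The minimax role of signs and of the Laplace law for independent data is classical [11, 22], and Theorem 4 transfers it to augmentation.

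## 3 Background: Portfolios under Hidden Volatility

Consider $N$ risky assets and a bond with zero interest. Let $(\Sigma_t)_{t\in\mathbb Z}$ be an unobserved stationary sequence of positive definite matrices with

$$\mathbb E\|\Sigma_0\|+\mathbb E\|\Sigma_0^{-1}\|<\infty. \tag{1}$$

Let $\eta_t$ be i.i.d. $\mathcal N(0,I)$ and independent of $\Sigma$, and put $\varepsilon_t=\Sigma_t^{1/2}\eta_t$. This includes GBM, the stationary Heston model with independent drivers and a strict Feller condition, and stationary log-normal volatility with rough paths or long memory.

A *network* is any family of measurable maps $f_t(w)=f_t(w;r_{t-1},r_{t-2},\ldots)\in\mathbb R^N$, $1\le t\le T$. The weights $w$ lie in a standard Borel space $W$. Returns follow

$$r_t=\mu_t+\varepsilon_t,\qquad \mu_t=f_t(\omega),\qquad |f_t|\le\theta. \tag{2}$$

The true weights $\omega$ have law $\Pi$ and are independent of $(\Sigma,\eta)$. Outside $1\le t\le T$ we set $\mu_t=0$. The parameter $\theta$ has the order of the per-period Sharpe ratio. For scale, an annual ratio of one is a daily ratio of about $0.06$.

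Our bounds are uniform in $f$, so predictors independent of $(\omega,\Sigma,\eta)$ can be included by conditioning on them. Returns may also be multiplied by a known invertible matrix determined by the past, since a portfolio can undo this. That allows observable leverage effects.

Write $\mathcal F_t=\sigma(r_i:i\le t)$ and $|x|_M^2=x^\top Mx$. A *strategy* chooses $\pi_t\in\mathbb R^N$ from $\mathcal F_{t-1}$ and an independent random seed. Its out-of-sample utility, with risk aversion $\lambda>0$, is

$$U_\Pi(\pi)=\frac1T\sum_{t=1}^T\mathbb E\Big[\pi_t\cdot\mu_t-\frac\lambda2|\pi_t|^2_{\Sigma_t}\Big],\qquad U_\Pi^*=\sup_\pi U_\Pi(\pi).$$

We write $U_\omega$ when $\omega$ is fixed. Any augmentation or data generator, followed by any training method, is a strategy. Thus $U^*_\Pi$ bounds all of them.

## 4 Optimal Data Augmentation

### 4.1 Training with Injected Noise

**Definition 1.** A *scheme* with window $L$ consists of positive definite matrices

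$$V_t=V(r_{t-L},\ldots,r_{t+L}),\quad A_t=A(r_{t-L},\ldots,r_{t-1}),\quad K_t=K(r_{t-L},\ldots,r_{t-1}).$$

The three functions are measurable, $A$ and $K$ are bounded, and $V$ is even in each of its vector arguments. The *target* is $y_t=V_t^{-1}r_t$. The scheme is *bounded* if $y_t$ is bounded.

Here $V_t$ is the noise covariance. The matrices $A_t$ and $K_t$ scale the network's output during training and trading, respectively.

On dates $i=1,\ldots,n$, replace $r_i$ by $r_i+V_i^{1/2}\xi_i$ with fresh standard Gaussian $\xi_i$. Taking means and variances over $\xi$ gives the training objective

$$\sum_{i=1}^n\Big(\pi_i\cdot r_i-\frac\lambda2|\pi_i|^2_{V_i}\Big),\qquad \pi_i=\lambda^{-1}\big(A_if_i(w)+A_i^{1/2}b_i\big). \tag{3}$$

The trainable vectors $b_i\in\mathbb R^N$ let the model memorize each date, as is assumed in [24]. They play no role on new dates.

The objective has many maximizers, so a theory of generalization must select among them. We use the random-interpolator model of training [4]. Draw $w\sim\Pi$ and independent $b_i\sim\mathcal N(0,I)$, and condition on the $\pi_i$ taking their maximizing values. Section 4.3 treats gradient descent.

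**Proposition 1** (Law of the trained network). *The trained weights have law*

$$q_n(dw)\propto\exp\Big(\sum_{i=1}^n\ell_i(w)\Big)\Pi(dw),\qquad \ell_i(w)=f_i(w)\cdot y_i-\tfrac12|f_i(w)|^2_{A_i}.$$

*Proof.* The maximizers satisfy $\lambda\pi_i=y_i$. Given $w$, the vectors $\lambda\pi_i$ are independent $\mathcal N(A_if_i(w),A_i)$ at initialization. Apply Bayes' formula. $\square$

For a model that memorizes, the noise therefore determines what is fitted. For a constant portfolio, by contrast, the maximizer is $\lambda^{-1}(\sum V_i)^{-1}\sum r_i$, and the noise cannot reweight the dates.

On date $t$ we train with $n=t-L-1$, so that only returns observed before $t$ are used. With $q_n=\Pi$ for $n\le0$, we then hold

$$\hat\pi_t=\lambda^{-1}K_t\hat m_t,\qquad \hat m_t=\int f_t(w)\,q_{t-L-1}(dw). \tag{4}$$

### 4.2 Harmonic-Mean Noise

The following quantities depend only on the driftless market:

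$$\psi_t=\mathbb E[\Sigma_t^{-1}\mid\varepsilon]\,\varepsilon_t,\qquad J_t=\mathbb E[\psi_t\psi_t^\top\mid\varepsilon_{<t}],\qquad C_t=\mathbb E[\Sigma_t\mid\varepsilon_{<t}].$$

Here $\varepsilon$ is the whole two-sided sequence. Let $[M]_L$ denote $M$ with its eigenvalues clipped to $[1/L,L]$.

**Definition 2.** The *harmonic scheme* with window $L$ is given by

$$P=\big[\mathbb E(\Sigma_0^{-1}\mid\varepsilon_{-L},\ldots,\varepsilon_L)\big]_L,\qquad V=\max\{1,|P\varepsilon_0|/L\}\,P^{-1},$$

$$A=\big[\mathbb E(J_0\mid\varepsilon_{-L},\ldots,\varepsilon_{-1})\big]_L,\qquad K=\big[\mathbb E(\Sigma_0\mid\varepsilon_{-L},\ldots,\varepsilon_{-1})\big]_L^{-1}.$$

These functions are evaluated on the observed returns. Changing the sign of one $\varepsilon_i$ preserves the law of $(\Sigma,\varepsilon)$, so $V$ can be taken even. The truncations only serve to make the scheme bounded.

**Theorem 1** (Optimality among all algorithms). *For every volatility process satisfying (1), the harmonic scheme satisfies*

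$$\lim_{L\to\infty}\ \limsup_{\theta\to0}\ \sup_{T,f,\Pi}\ \frac{\lambda}{\theta^2}\big(U^*_\Pi-U_\Pi(\hat\pi)\big)=0. \tag{5}$$

*The supremum is over all horizons, all networks with $|f_t|\le\theta$, and all laws $\Pi$.*

The proof is in Sections A.1–A.3. Even an investor who knows $\omega$ obtains only $O(\theta^2/\lambda)$. Whenever utility of this order can be learned, Theorem 1 gives $U_\Pi(\hat\pi)/U_\Pi^*\to1$. There is no condition on the number of weights or the smoothness of $f$, and the posterior need not concentrate.

The theorem initializes the network at the law of $\omega$. The next statement assumes no such law (proof in Section A.4).

**Corollary 1** (Dominance in every market). *Let $\gamma$ be the supremum in (5) for given $L$ and $\theta$. Let $W$ be finite, of any size. For every strategy $\pi$ there is an initialization $\Pi$ for which the harmonic scheme satisfies*

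$$U_\omega(\hat\pi)\ge U_\omega(\pi)-\gamma\theta^2/\lambda\qquad\text{for all }\omega\in W.$$

### 4.3 Gradient Descent

Wide networks in the kernel regime are linear in their weights [13]. For linear models, one run of gradient descent on the negative objective suffices (proof in Section A.5).

**Theorem 2.** *Fix $\Lambda$ and suppose $\Lambda^{-1}I\preceq\Sigma_t\preceq\Lambda I$. Then (5) also holds with the supremum over all $T$, all widths $p$, and all models*

$$f_t(w)=\Phi_tw,\qquad \Pi=\mathcal N(0,I_p),\qquad \|\Phi_t\|\le\theta,\qquad \frac1T\sum_{t=1}^T\mathbb E|\mu_t|^4\le\Lambda\theta^4,$$

*where $\Phi_t$ is $\mathcal F_{t-1}$-measurable. Moreover $\hat m_t=\Phi_t\hat w$, where $(\hat w,\hat b)$ is the limit of gradient ascent on (3), started at zero with a sufficiently small step.*

If the features do not depend on returns, the moment condition holds for any $\Lambda\ge3N^2$.

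### 4.4 Other Noise Rules

Let $V$ be a noise rule with $\mathbb E|y_0|^2<\infty$ in the driftless market. For a unit vector $v$, define its *information* by

$$\mathcal J_v(V)=\frac{\big(\mathbb E[(v\cdot y_0)(v\cdot\psi_0)]\big)^2}{\mathbb E(v\cdot y_0)^2},\qquad \mathcal J_v^*=\mathbb E(v\cdot\psi_0)^2.$$

The expectations are taken with $r=\varepsilon$, and $0/0=0$.

To compare rules, take a constant drift of unknown sign: $f_t(w)=w\theta v$, with $\Pi$ uniform on $\{-1,1\}$ and $T=\lfloor\tau/\theta^2\rfloor$ for a fixed $\tau>0$. For $\xi\sim\mathcal N(0,1)$, put

$$G(s)=\mathbb E\tanh^2(s+\sqrt s\,\xi),\qquad H(s)=\tfrac12\,\mathbb E|v|^2_{C_0^{-1}}\int_0^1G(sx)\,dx.$$

The function $1-G$ is the minimum mean square error of the binary Gaussian channel, so $H$ is strictly increasing.

**Theorem 3** (Exact efficiency and uniqueness). *Let $\Sigma$ be ergodic. In this market, every scheme with noise rule $V$ satisfies*

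$$\lim_{\theta\to0}\frac{\lambda U_\Pi(\hat\pi)}{\theta^2}\le H\big(\tau\mathcal J_v(V)\big)\le H(\tau\mathcal J^*_v)=\lim_{\theta\to0}\frac{\lambda U^*_\Pi}{\theta^2}.$$

*If $\mathbb E[(v\cdot y_0)(v\cdot\psi_0)]>0$, the first bound is approached by rescaling $V$ and choosing $K$. The second is an equality for all $v$ if and only if $y_0=c\psi_0$ almost surely for some $c>0$.*

The proof is in Section A.6. Even after tuning, using $V$ amounts to keeping only the fraction $\mathcal J_v(V)/\mathcal J_v^*$ of the data. For one asset with $\Sigma_t=\sigma_t^2$, the values are as follows.

| Noise variance | Target | Information |
|---|---|---|
| constant | $r_t$ | $1/\mathbb E\sigma_0^2$ |
| $\lvert r_t\rvert$ | $\operatorname{sgn}r_t$ | $\frac2\pi(\mathbb E\sigma_0^{-1})^2$ |
| harmonic mean, $L\to\infty$ | $\psi_t$ | $\mathbb E\psi_0^2$ |

Under GBM, constant noise is optimal and the square-root rule has efficiency $2/\pi$. If $\log\sigma_0$ is Gaussian with standard deviation $s$, the square-root rule has $(2/\pi)e^{3s^2}$ times the information of constant noise. It is the better of the two once $s\ge0.39$. Finally, a rule that ignores later returns is strictly suboptimal unless $\psi_0$ is a function of $\varepsilon_{\le0}$.

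### 4.5 The Square-Root Rule Is Minimax

Let $\mathcal M$ be the class of stationary ergodic models $\Sigma_t=\sigma_t^2I$ that satisfy (1) and $\mathbb E\sigma_0^{-1}\ge1$.

**Theorem 4.** *Among noise rules, of any window, for which $|y_t|/(1+|r_t|)$ is bounded,*

$$\max_V\ \inf_{\mathcal M}\ \inf_{|v|=1}\mathcal J_v(V)=\frac{(\mathbb E|\eta_0|)^2}{N}.$$

*The maximum is attained by $V_t=|r_t|\,I$. Every maximizer has $y_t=c\,r_t/|r_t|$ almost everywhere, for some $c>0$.*

The proof is in Section A.7. For $N=1$ this is the rule of [24, §5.1], with the volatility factor absorbed into the constant.

## 5 Algorithms

The method has three steps. Run a volatility smoother on the training returns to obtain $V_i$. Train on (3). Trade according to (4). The first step involves neither the drift nor the network.

### 5.1 Approximate Noise

The smoother need not be exact. Define the *defect* of a scheme, evaluated with $r=\varepsilon$, by

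$$\Delta=\big(\mathbb E|y_0-\psi_0|^2\big)^{1/2}+\mathbb E\|A_0-J_0\|+\mathbb E\operatorname{tr}\big[(K_0-C_0^{-1})C_0(K_0-C_0^{-1})\big].$$

**Proposition 2.** *There is a constant $c$, depending only on $\mathbb E|\psi_0|^2$, such that every bounded scheme with $\Delta\le1$ satisfies*

$$\limsup_{\theta\to0}\ \sup_{T,f,\Pi}\ \lambda\theta^{-2}\big(U^*_\Pi-U_\Pi(\hat\pi)\big)\le c\Delta.$$

### 5.2 Unknown Volatility Model

The noise can also be learned, by score matching [12]. Section A.8 constructs a list of smooth noise rules and a list of candidates for $A$ and $K$. Neither list depends on the market. Hold cash for the first $n$ days, and use those days as follows.

1. Among the first $k$ noise rules, minimize the sample mean of $|y_t|^2-2\operatorname{div}_{r_t}y_t$.
2. Among the first $l$ candidates, choose $A$ to minimize the sample mean of $\|A_t-y_ty_t^\top\|_F^2$.
3. Among the same candidates, choose $K$ to minimize the sample mean of $|K_tr_t|^2-2\operatorname{tr}K_t$.

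To break ties, give each candidate an independent penalty, uniform on $[0,1/k]$. After day $n$, use the selected scheme.

**Proposition 3.** *For every ergodic volatility process satisfying (1), this strategy $\hat\pi$ satisfies*

$$\lim_{k\to\infty}\limsup_{l\to\infty}\limsup_{n\to\infty}\limsup_{\theta\to0,\,T\to\infty}\ \sup_{f,\Pi}\ \lambda\theta^{-2}\big(U^*_\Pi-U_\Pi(\hat\pi)\big)=0.$$

## 6 Outlook

We have shown that, for weak signals, noise injection reaches the statistical limit of portfolio construction. The optimal noise depends only on the law of the volatility, so the same noise serves every network and every risk aversion. In this regime, a more elaborate data generator cannot improve on it once the initialization is chosen well.

The results have limitations. They hold to leading order in $\theta$, with $N$ fixed and no transaction costs. The hidden volatility must be independent of the price shocks. For nonlinear networks we model training by conditioning, and we analyze gradient descent only for linear models. We report no experiments. Hidden leverage is a natural next case, because later magnitudes then carry first-order information about the present drift.

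## References

[1] I. Banerjee, I. Gurvich. Goggin's corrected Kalman filter: guarantees and filtering regimes. arXiv:2502.14053.

[2] D. Barber, F. Agakov. The IM algorithm: a variational approach to information maximization. NIPS, 2003.

[3] C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.

[4] G. Buzaglo et al. How uniform random weights induce non-uniform bias. ICML, 2024.

[5] B. Campbell, J.-M. Dufour. Exact nonparametric orthogonality and random walk tests. *Rev. Econ. Stat.*, 1995.

[6] A. Cetingoz, C.-A. Lehalle. Synthetic data for portfolios: a throw of the dice will never abolish chance. Preprint, 2025.

[7] J. Clark, D. Ocone, C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, 1999.

[8] T. Dao et al. A kernel theory of modern data augmentation. ICML, 2019.

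[9] E. Goggin. Convergence of filters with applications to the Kalman–Bucy case. *IEEE Trans. Inf. Theory*, 1992.

[10] K. Huang, P. Orbanz, M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134.

[11] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[12] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[13] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.

[14] T. Kadota, M. Zakai, J. Ziv. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory*, 1971.

[15] B. Kelly, S. Malamud, K. Zhou. The virtue of complexity in return prediction. *J. Finance*, 2024.

[16] L. Kostal. Information capacity in the weak-signal approximation. *Phys. Rev. E*, 2010.

[17] F. Krzakala, J. Xu, L. Zdeborová. Mutual information in rank-one matrix estimation. ITW, 2016.

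[18] K. Lange, R. Little, J. Taylor. Robust statistical modeling using the $t$ distribution. *JASA*, 1989.

[19] A. Matthews, J. Hron, R. Turner, Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. NIPS workshop, 2017.

[20] J. Nash. Non-cooperative games. *Ann. Math.*, 1951.

[21] M. Pinsker, V. Prelov, E. van der Meulen. Information rates in certain stationary non-Gaussian channels in weak-signal transmission. *Probl. Peredachi Inf.*, 1998.

[22] B. Poljak, Ja. Tsypkin. Robust identification. *Automatica*, 1980.

[23] M. Wiese et al. Quant GANs: deep generation of financial time series. *Quant. Finance*, 2020.

[24] L. Ziyin, K. Minami, K. Imajo. Theoretically motivated data augmentation and regularization for portfolio construction. ICAIF, 2022; full version arXiv:2106.04114.

[25] W. Zou, G. Reeves. Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.

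## Appendix A: Proofs

Write $\langle X\rangle=T^{-1}\sum_{t=1}^T\mathbb EX_t$ and $q(g)=\int g\,dq$. Let $\mathcal I$ denote mutual information. Put

$$m_t=\mathbb E[\mu_t\mid\mathcal F_{t-1}],\qquad \tilde m_t=q_{t-1}(f_t),\qquad \kappa_t=|\mu_t|^2_{\Sigma_t^{-1}}.$$

### A.1 Preliminaries

Since $\psi_t=\mathbb E[\Sigma_t^{-1}\varepsilon_t\mid\varepsilon]$, we have $\psi_t\in L^2$ and $\mathbb E[\psi_t\varepsilon_t^\top\mid\varepsilon_{<t}]=I$. Expanding the conditional second moment of $\psi_t-C_t^{-1}\varepsilon_t$ gives the first inequality below. Jensen's inequality gives the second:

$$C_t^{-1}\preceq J_t\preceq\mathbb E[\Sigma_t^{-1}\mid\varepsilon_{<t}]. \tag{6}$$

**Lemma 1.** *For any strategy $\pi$ with $\langle|\pi|_\Sigma^2\rangle<\infty$,*

$$2\lambda\big(U^*_\Pi-U_\Pi(\pi)\big)\le\big\langle|\lambda\pi-C^{-1}m|_C^2\big\rangle.$$

*Proof.* Strategies with infinite risk have utility $-\infty$. For the others, condition the gain on $\mathcal F_{t-1}$ and the risk on $(\omega,\varepsilon_{<t})$, in both cases together with the seed. This gives

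$$2\lambda U_\Pi(\pi)=\big\langle|m|^2_{C^{-1}}\big\rangle-\big\langle|\lambda\pi-C^{-1}m|_C^2\big\rangle.$$

In particular, $2\lambda U_\Pi^*\le\langle|m|^2_{C^{-1}}\rangle$. $\square$

**Lemma 2.** *Let $g$ be a bounded measurable function of $2L+1$ returns. For each $\delta>0$ there is a constant $c_\delta$, independent of $t,T,f,\Pi$, such that*

$$\mathbb E\big|g(r_{t-L:t+L})-g(\varepsilon_{t-L:t+L})\big|\le2\delta+c_\delta\Big(\sum_{|i-t|\le L}\mathbb E(\kappa_i+|\mu_i|^2)\Big)^{1/2}.$$

*Proof.* Choose a bounded Lipschitz $g'$ within $\delta$ of $g$ in $L^1$ of the law of the $\varepsilon$-window. Condition on $(\omega,\Sigma,r_{<t-L})$. The chain rule and convexity bound the relative entropy of the $r$-window with respect to the $\varepsilon$-window by $\frac12\sum_i\mathbb E\kappa_i$. Pinsker's inequality then controls $\mathbb E|g-g'|$ on the $r$-window. Finally, the values of $g'$ on the two windows differ by at most $\operatorname{Lip}(g')\sum_i|\mu_i|$. $\square$

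**Lemma 3.** *The defect of the harmonic scheme tends to zero as $L\to\infty$.*

*Proof.* Take $r=\varepsilon$. By martingale convergence, $y_0\to\psi_0$, $A_0\to J_0$ and $K_0\to C_0^{-1}$ almost surely. We also have

$$|y_0|\le|\mathbb E[\psi_0\mid\varepsilon_{-L:L}]|+|\varepsilon_0|,\qquad \|A_0\|\le1+\mathbb E[\|J_0\|\mid\varepsilon_{-L:-1}].$$

So the first two terms of $\Delta$ tend to zero by uniform integrability.

Let $\bar C=\mathbb E[\Sigma_0\mid\varepsilon_{-L:-1}]$. The third term equals $\mathbb E\operatorname{tr}(K_0\bar CK_0-2K_0+C_0^{-1})$. Comparing eigenvalues gives $K_0\bar CK_0\preceq K_0+\bar C/L^2$. The term is therefore at most $\mathbb E\operatorname{tr}(C_0^{-1}-K_0+\Sigma_0/L^2)$. By Fatou's lemma, its upper limit is at most zero. $\square$

### A.2 Reduction to Signs

We show that the unsigned returns say almost nothing about $\omega$. Once they are all revealed, each sign is a binary observation with a nearly known bias.

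Write $r_t=s_ta_t$, where $s_t=\pm1$ and the first nonzero coordinate of $a_t$ is positive. Let $a=(a_1,\ldots,a_{T+L})$ and $\mathcal G_t=\mathcal F_t\vee\sigma(a)$. Since $V$ is even, $y_t=s_tu_t$, where $u_t=V_t^{-1}a_t$ is $\mathcal G_0$-measurable for $t\le T$. Put

$$\beta_t=\mathbb E[s_t\mid\mathcal G_{t-1},\omega],\qquad R=\sum_{t=1}^T\mathbb E\min(\kappa_t,\kappa_t^2).$$

**Lemma 4.** *We have $\mathcal I(\omega;\mathcal G_0)\le2R$. Moreover $\beta_t=\mu_t\cdot u_t+e_t$, where*

$$e_t=\mathbb E\big[e'_t+s_t\,\mu_t\cdot(\psi_t-y_t)\mid\mathcal G_{t-1},\omega\big],\qquad \sum_{t=1}^T\mathbb E\,e_t'^2\le20R.$$

*Proof.* Condition on $(\omega,\Sigma,r_{\le0})$, and let $h_t=\mu_t^\top\Sigma_t^{-1}r_t$. Use $\bigotimes_{t=1}^{T+L}\mathcal N(0,\Sigma_t)$ as a reference law. The true law $\mathbb P$ has density $\prod_te^{h_t-\kappa_t/2}$. Define $\mathbb Q$ by the density

$$\prod_t\frac{e^{h_t}}{\cosh h_t}=\prod_t\big(1+s_t\tanh(\mu_t^\top\Sigma_t^{-1}a_t)\big).$$

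Under the reference law, the signs are independent, uniform, and independent of $a$. Average them out from last to first. This shows that $\mathbb Q$ is a probability and that $a$ has its reference law under $\mathbb Q$. It also shows that the $\mathbb Q$-mean of $s_t$, given $a$ and the earlier signs, is $\tanh(s_th_t)$.

Under $\mathbb P$, given also the past, $h_t\sim\mathcal N(\kappa_t,\kappa_t)$. Since $\log\cosh h\le\min(h^2/2,|h|)$, the joint laws satisfy

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\sum_t\mathbb E\big[\log\cosh h_t-\kappa_t/2\big]\le2R. \tag{7}$$

Now apply the chain rule to (7) in the order $a,s_1,s_2,\ldots$. The reference law of $a$ does not depend on $\omega$, so the first term is at least $\mathcal I(\omega;a\mid\Sigma,r_{\le0})$. This is at least $\mathcal I(\omega;\mathcal G_0)$, because $\omega$ is independent of $(\Sigma,r_{\le0})$.

For the remaining terms, let $\beta_t'=\mathbb E[s_t\mid\mathcal G_{t-1},\omega,\Sigma]$. Pinsker's inequality gives

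$$\sum_t\mathbb E\big(\beta_t'-\tanh(s_th_t)\big)^2\le4R.$$

Put $h_t'=h_t-\kappa_t=\mu_t^\top\Sigma_t^{-1}\varepsilon_t$, which is conditionally $\mathcal N(0,\kappa_t)$. Bound $|\tanh h_t-h'_t|$ by $\kappa_t+|h_t'|^3/3$ when $\kappa_t\le1$, and by $1+|h_t'|$ otherwise. This gives

$$\mathbb E(\tanh h_t-h_t')^2\le6\,\mathbb E\min(\kappa_t,\kappa_t^2).$$

Hence $e'_t=\beta_t'-s_th_t'$ satisfies the stated bound.

Finally, $\beta_t=\mathbb E[e'_t+s_th_t'\mid\mathcal G_{t-1},\omega]$. Every return is a function of $(\omega,\varepsilon)$, so we may first condition $s_th'_t$ on $(\omega,\varepsilon)$. Since $\omega$ is independent of $(\Sigma,\varepsilon)$, the result is exactly $s_t\,\mu_t\cdot\psi_t$. Subtract $\mu_t\cdot u_t=s_t\,\mu_t\cdot y_t$. $\square$

The last step is why no mixing is needed. Given $\omega$, inferring the volatility is the same problem as in the driftless market.

### A.3 Proof of Proposition 2 and Theorem 1

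Fix a bounded scheme with $\Delta\le1$. The symbols $O$ and $o$ refer to $\theta\to0$. They may depend on the scheme and the law of $\Sigma$, but not on $T,f,\Pi$. Write $X\lesssim Y$ for $X\le Y+(c\Delta+o(1))\theta^2$, where $c$ depends only on $\mathbb E|\psi_0|^2$. Write $X\simeq Y$ when this holds in both directions.

By (1) and dominated convergence, $R/T=o(\theta^2)$. By Lemma 2, both $\langle|y-\psi|^2\rangle^{1/2}$ and $\langle\|A-J\|\rangle$ are at most $\Delta+o(1)$. Lemma 4 then gives

$$\langle e^2\rangle^{1/2}\le(\Delta+o(1))\theta. \tag{8}$$

Let $M_t$ be any symmetric matrix determined by $(\omega,\varepsilon_{<t})$, with trace norm at most $4\theta^2$. The same bounds give

$$\langle y^\top My\rangle\simeq\langle\psi^\top M\psi\rangle=\langle\operatorname{tr}JM\rangle\simeq\langle\operatorname{tr}AM\rangle. \tag{9}$$

We bound $\mathcal I=\mathcal I(\omega;\mathcal G_T)$ above by the error of the best forecast, and below by the error of the trained network.

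**Upper bound.** A sign with mean $x$ has entropy $\log2-\phi(x)$, where

$$\phi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad x^2\le2\phi(x)\le x^2+x^4.$$

Let $\bar\beta_t=\mathbb E[\beta_t\mid\mathcal G_{t-1}]$. Since $m_t\cdot u_t$ is $\mathcal G_{t-1}$-measurable,

$$2\,\mathcal I(\omega;s_t\mid\mathcal G_{t-1})=2\,\mathbb E[\phi(\beta_t)-\phi(\bar\beta_t)]\le\mathbb E(\beta_t-m_t\cdot u_t)^2+\mathbb E\beta_t^4.$$

Also $\beta_t^4\le16(\mu_t\cdot u_t)^4+4e_t^2$. To see this, separate the cases according to whether $|e_t|\le|\mu_t\cdot u_t|$, and use $|\beta_t|\le1$. Sum over $t$ and add $2\,\mathcal I(\omega;\mathcal G_0)\le4R$. By (8) and (9),

$$2\mathcal I/T\lesssim\big\langle((\mu-m)\cdot y)^2\big\rangle\simeq\big\langle|\mu-m|_A^2\big\rangle. \tag{10}$$

**Lower bound.** The measure $q_T$ is $\mathcal G_T$-measurable, and the relative entropy of the true posterior with respect to it is nonnegative. This gives the variational bound [2]

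$$\mathcal I\ge\mathbb E\log\frac{dq_T}{d\Pi}(\omega)=\sum_{t=1}^T\mathbb E\big[\ell_t(\omega)-\log q_{t-1}(e^{\ell_t})\big]. \tag{11}$$

Since $\ell_t=O(\theta)$ uniformly, we have $\log q(e^{\ell_t})=q(\ell_t)+\frac12\operatorname{Var}_q(f_t\cdot y_t)+O(\theta^3)$. The bracket in (11) therefore equals

$$(\mu_t-\tilde m_t)\cdot y_t-\tfrac12(\mu_t\cdot y_t)^2+\tfrac12(\tilde m_t\cdot y_t)^2+\tfrac12\operatorname{tr}\big[(y_ty_t^\top-A_t)\big(\mu_t\mu_t^\top-q_{t-1}(f_tf_t^\top)\big)\big]+O(\theta^3).$$

The vector $\tilde m_t$ is $\mathcal G_{t-1}$-measurable. Hence the first term has expectation

$$\mathbb E\big[((\mu_t-\tilde m_t)\cdot u_t)(\mu_t\cdot u_t+e_t)\big].$$

By (8), the average of the first three terms is $\simeq\frac12\langle((\mu-\tilde m)\cdot y)^2\rangle$.

Next, $dq_{t-1}/dq_{t-L-1}=1+O(\theta)$ uniformly. In this square and in the trace term, we may thus replace $q_{t-1}$ by $q_{t-L-1}$ at a cost of $O(\theta^3)$. The latter measure is $\mathcal F_{t-1}$-measurable, so (9) applies to both terms. The average of the trace term is then $\simeq0$, and

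$$\big\langle|\mu-\hat m|_A^2\big\rangle\lesssim2\mathcal I/T. \tag{12}$$

**Conclusion.** Both $A_t$ and $\hat m_t$ are $\mathcal F_{t-1}$-measurable. By orthogonality, (10) and (12),

$$\big\langle|\hat m-m|^2_A\big\rangle=\big\langle|\mu-\hat m|_A^2\big\rangle-\big\langle|\mu-m|_A^2\big\rangle\lesssim0.$$

By (6) and (9), also $\langle|\hat m-m|^2_{C^{-1}}\rangle\lesssim0$. Let $K_t^\circ$ denote $K$ evaluated on $\varepsilon$. Then

$$\tfrac13|K\hat m-C^{-1}m|^2_C\le|\hat m-m|^2_{C^{-1}}+\theta^2\operatorname{tr}\big[(K^\circ-C^{-1})C(K^\circ-C^{-1})\big]+\theta^2\|K-K^\circ\|^2\|C\|.$$

The second term has mean at most $\Delta\theta^2$. The third has mean $o(\theta^2)$, by Lemma 2, the boundedness of $K$, and the integrability of $C_0$. Lemma 1 now proves Proposition 2. Theorem 1 follows from Lemma 3. $\square$

### A.4 Proof of Corollary 1

Discard any $\omega$ with $U_\omega(\pi)=-\infty$. For an initialization $\Pi$ on the remaining points, let

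$$g_\omega(\Pi)=U_\omega(\pi)-U_\omega(\hat\pi)-\gamma\theta^2/\lambda.$$

This is continuous in $\Pi$ by dominated convergence. By the definition of $\gamma$, we have $\sum_\omega\Pi_\omega g_\omega(\Pi)\le0$.

Let $S=\sum_\omega g_\omega^+$. As in [20], the map $\Pi_\omega\mapsto(\Pi_\omega+g^+_\omega)/(1+S)$ has a fixed point by Brouwer's theorem. At that point, $S\,\Pi_\omega=g_\omega^+$. If $S>0$, then $\sum\Pi_\omega g_\omega=\sum(g_\omega^+)^2/S>0$, a contradiction. So $g_\omega\le0$ for every $\omega$. $\square$

### A.5 Proof of Theorem 2

The objective (3) is a concave quadratic in $(w,b)$. Gradient ascent from zero converges to its maximizer of least norm. This is the mean of a standard Gaussian conditioned on the affine set of maximizers (compare [19]), which proves the last assertion.

For the first, write $\|X\|_j=\langle|X|^j\rangle^{1/j}$. Let $\zeta$ denote any quantity that tends to zero in the iterated limit (5), uniformly over the models. Constants in $O_L$ may depend on $L$.

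By (6), the matrices $P,A,K,J,C$ have eigenvalues in $[\Lambda^{-1},\Lambda]$. When $r=\varepsilon$, both $|y_0|$ and $|\psi_0|$ are at most $\Lambda|\varepsilon_0|$. The almost sure limits in the proof of Lemma 3, together with Lemma 2, give

$$\|y-\psi\|_8+\|A-J\|_4+\|K-C^{-1}\|_4\le\zeta.$$

Also $\|m\|_4\le\|\mu\|_4=O(\theta)$ and $R/T=O(\theta^4)$. Since $|u_t|=|y_t|\le L$, Lemma 4 and Hölder's inequality give

$$\|e\|_2\le\zeta\theta,\qquad \|ue\|_2\le L\|e'\|_2+\|y\|_8\|\mu\|_4\|\psi-y\|_8\le\zeta\theta.$$

With these bounds in place of the pointwise ones, the proof of (10) gives $2\mathcal I/T\le\langle|\mu-m|_A^2\rangle+\zeta\theta^2$.

For the lower bound, let $D=\|\mu-\tilde m\|_2$, which is finite. The law $q_t$ is Gaussian, with mean $\bar w_t$ and covariance $\Gamma_t=(I+\sum_{i\le t}\Phi_i^\top A_i\Phi_i)^{-1}$. These satisfy

$$\bar w_t-\bar w_{t-1}=\Gamma_t\Phi_t^\top(y_t-A_t\tilde m_t),\qquad \|\Gamma_t-\Gamma_{t-1}\|\le\Lambda\theta^2.$$

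Hence $\|\tilde m-\hat m\|_2=O_L(\theta^2(1+D))$. Moreover, $S_t=\Phi_t\Gamma_{t-1}\Phi_t^\top$ has norm at most $\theta^2$. It lies within $O_L(\theta^4)$ of the $\mathcal F_{t-1}$-measurable matrix $\Phi_t\Gamma_{t-L-1}\Phi_t^\top$.

Dropping the index $t$, a Gaussian integral gives

$$\log q_{t-1}(e^{\ell_t})=\tilde m\cdot y-\tfrac12|\tilde m|_A^2+\tfrac12|y-A\tilde m|^2_{(I+SA)^{-1}S}-\tfrac12\log\det(I+SA).$$

So the bracket in (11) equals

$$\tfrac12|\mu-\tilde m|_A^2+(\mu-\tilde m)\cdot(y-A\mu)-\tfrac12\operatorname{tr}S(yy^\top-A)+O_L\big(\theta^4+\theta^2|\tilde m|+\theta^2|\tilde m|^2\big).$$

The trace term has average at most $\zeta\theta^2$ in absolute value, as in (9). The remainder has average at most $\zeta(\theta^2+D^2)$. By Lemma 4, the average of the second term is

$$\big\langle(\mu-\tilde m)^\top(yy^\top-A)\mu\big\rangle+\big\langle(\mu-\tilde m)\cdot ue\big\rangle.$$

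This is within $\zeta\theta D$ of $\langle(\mu-\tilde m)^\top(\psi\psi^\top-J)\mu\rangle$. Replacing $\tilde m$ by $\hat m$ costs $O_L(\theta^3(1+D))$ and makes that average zero. Combining the two bounds on $\mathcal I$, we get

$$\big\langle|\mu-\tilde m|_A^2\big\rangle\le\big\langle|\mu-m|_A^2\big\rangle+\zeta(\theta^2+D^2).$$

The left side is at least $D^2/\Lambda$. Thus $D=O(\theta)$, with a constant independent of $L$. We may now replace $\tilde m$ by $\hat m$, and orthogonality gives $\|\hat m-m\|_2\le\zeta\theta$. Finally,

$$\|K\hat m-C^{-1}m\|_2\le\Lambda\|\hat m-m\|_2+\|K-C^{-1}\|_4\|m\|_4\le\zeta\theta,$$

and Lemma 1 applies. $\square$

### A.6 Proof of Theorem 3

In this market, $\hat m_t=\theta v\tanh Z_t$, where $Z_t=\theta\sum_{i=1}^{t-L-1}s_i\,v\cdot u_i$. The date-$t$ term of $\lambda U_\Pi(\hat\pi)/\theta^2$ is

$$\mathbb E\big[\omega\tanh Z_t\;v^\top K_tv-\tfrac12\tanh^2Z_t\;|K_tv|^2_{\Sigma_t}\big]. \tag{13}$$

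Since $T\theta^2$ is bounded, $R\to0$. By (7), the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero. The integrand in (13) is bounded by a multiple of $1+\|\Sigma_t\|$, whose law is the same under both. So we may compute the limit under $\mathbb Q$.

Under $\mathbb Q$, the triple $(\Sigma,r_{\le0},a)$ has its driftless law and is independent of $\omega$. Given this triple and $\omega$, the signs $s_1,\ldots,s_T$ are independent. Their means are $\tanh(\omega\theta d_i)$, where $d_i=v^\top\Sigma_i^{-1}a_i$. In the driftless market, put

$$\alpha=\mathbb E[(v\cdot u_0)d_0]=\mathbb E[(v\cdot y_0)(v\cdot\psi_0)],\qquad \nu=\mathbb E(v\cdot y_0)^2.$$

Let $t/T\to x\in(0,1]$. By dominated convergence, both $\mathbb E[|v\cdot u_0|\,|\theta^{-1}\tanh(\theta d_0)-d_0|]$ and $\mathbb E[(v\cdot u_0)^2\tanh^2(\theta d_0)]$ tend to zero. The ergodic theorem then shows that the conditional mean and variance of $Z_t$ converge in probability to $\omega\tau x\alpha$ and $\tau x\nu$. Since $\nu<\infty$, also $\theta\max_{i\le T}|v\cdot u_i|\to0$ in probability. By Lindeberg's theorem, the conditional law of $Z_t$ converges to that of $Z\sim\mathcal N(\omega\tau x\alpha,\tau x\nu)$.

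The signs entering $K_t$ do not enter $Z_t$. By Lemma 2, the law of $(K_t,\Sigma_t)$ given $\omega$ converges to its driftless law. Hence (13) converges to

$$k_1\mathbb E[\omega\tanh Z]-\tfrac12k_2\mathbb E\tanh^2Z,\qquad k_1=\mathbb E\,v^\top K_0v,\quad k_2=\mathbb E|K_0v|^2_{C_0}. \tag{14}$$

By bounded convergence, $\lambda U_\Pi(\hat\pi)/\theta^2$ tends to the integral of (14) over $x\in(0,1)$.

Let $k_0=\mathbb E|v|^2_{C_0^{-1}}$. The second moment of $\mathbb E[\omega\mid Z]$ is $G(\tau x\mathcal J_v(V))$. Cauchy–Schwarz therefore gives

$$k_1^2\le k_0k_2,\qquad (\mathbb E[\omega\tanh Z])^2\le G\big(\tau x\mathcal J_v(V)\big)\,\mathbb E\tanh^2Z.$$

So (14) is at most $\frac12k_0G(\tau x\mathcal J_v(V))$, which proves the first bound.

If $\alpha>0$, multiplying $V$ by $\nu/\alpha$ makes $\tanh Z=\mathbb E[\omega\mid Z]$. For the harmonic $K$, Lemma 3 gives $k_1,k_2\to k_0$ as $L\to\infty$. The first bound is thus approached. For the full harmonic scheme, we also have $\alpha,\nu\to\mathcal J_v^*$. Its limiting utility tends to $H(\tau\mathcal J_v^*)$, and Theorem 1 identifies this with the limit of $\lambda U^*_\Pi/\theta^2$.

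Finally, $\mathcal J_v(V)\le\mathcal J_v^*$ by Cauchy–Schwarz. Equality holds exactly when $v\cdot y_0=c_v\,v\cdot\psi_0$ with $c_v\ne0$. By (6), the coordinates of $\psi_0$ are linearly independent in $L^2$. Applying the equality to coordinate vectors and their normalized pairwise sums gives $y_0=c\psi_0$. We have $c>0$ because $\varepsilon_0\cdot y_0$ and $\varepsilon_0\cdot\psi_0$ are both positive. $\square$

### A.7 Proof of Theorem 4

For $V_t=|r_t|I$, the driftless target is $y_0=\eta_0/|\eta_0|$. Then $\nu=1/N$, and

$$\alpha=\mathbb E[(v\cdot y_0)(v\cdot\eta_0)/\sigma_0]=\mathbb E\sigma_0^{-1}\,\mathbb E|\eta_0|/N.$$

So $\mathcal J_v(V)\ge(\mathbb E|\eta_0|)^2/N$ throughout $\mathcal M$.

For the converse, let $\rho=1/\mathbb E|\eta_0|$. Take $\sigma_t$ i.i.d. with the law of $\rho\chi_{N+1}$, where $\chi_j$ is the length of a standard Gaussian vector in $\mathbb R^j$. Since $\mathbb E\chi_{N+1}^{-1}=1/\mathbb E\chi_N$, we have $\mathbb E\sigma_0^{-1}=1$. The density of $\varepsilon_0$ is proportional to

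$$\int_0^\infty\exp\Big(-\frac{|x|^2}{2\sigma^2}-\frac{\sigma^2}{2\rho^2}\Big)d\sigma=\rho\sqrt{\pi/2}\;e^{-|x|/\rho}.$$

Differentiating under the integral gives $\psi_0=\varepsilon_0/(\rho|\varepsilon_0|)$. Hence $\mathcal J^*_v=1/(N\rho^2)$. As in Section A.6, no rule exceeds this value, and equality for all $v$ forces $y_0=c\,\varepsilon_0/|\varepsilon_0|$. The density is positive, so this identity holds Lebesgue almost everywhere. For $N\ge2$ the model belongs to $\mathcal M$, and the proof is complete.

For $N=1$ we have $\mathbb E\sigma_0^{-2}=\infty$, so we approximate. For large $j$, choose $M_j>1$ with

$$\mathbb E[(1-\sigma_0^{-1});\ \sigma_0\ge M_j]=\mathbb E[(\sigma_0^{-1}-1);\ \sigma_0\le1/j].$$

Then $M_j\to\infty$. Conditioning each $\sigma_t$ to lie in $(1/j,M_j)$ preserves $\mathbb E\sigma_0^{-1}=1$ and gives a model in $\mathcal M$. On any finite window, its density relative to the original model tends to one boundedly. The growth condition makes $y_0\eta_0/\sigma_0$ and $y_0^2$ integrable. So $\alpha$ and $\nu$ converge to their values in the original model, where $\nu>0$. Both conclusions follow. $\square$

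### A.8 Proof of Proposition 3

For each window length, take a countable family of smooth, compactly supported matrix functions $B$ that is uniformly dense among the continuous compactly supported ones. Let $\delta$ range over the positive rationals. The candidates for $A$ and $K$ are $BB^\top+\delta I$. The candidates for $V^{-1}$ are the averages of $BB^\top+\delta e^{-|r_t|^2}I$ over all sign changes of the arguments. Each resulting target is bounded and has a bounded gradient. By Lusin's theorem, these lists approximate any bounded positive semidefinite function of a window (even, in the case of $V^{-1}$), boundedly and in probability.

Fix $k$, $l$ and the penalties. Gaussian integration by parts gives $\mathbb E[y_0\cdot\psi_0]=\mathbb E\operatorname{div}_{r_0}y_0$ in the driftless market. Let $\theta\to0$ and then $n\to\infty$. Since $|r_t-\varepsilon_t|\le\theta$, the ergodic theorem shows that the three sample means converge in probability, uniformly in $f$ and $\Pi$. Up to additive constants, their limits are

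$$\mathbb E|y_0-\psi_0|^2,\qquad \mathbb E\big\|A_0-\mathbb E[y_0y_0^\top\mid\varepsilon_{<0}]\big\|_F^2,\qquad \mathbb E\operatorname{tr}\big[(K_0-C_0^{-1})C_0(K_0-C_0^{-1})\big].$$

For almost all penalties, the penalized limits have unique minimizers. These form a scheme $\mathcal S$, which is selected with probability tending to one. By the density of the lists and Lemma 3, the defect of $\mathcal S$ vanishes as $l\to\infty$ and then $k\to\infty$, uniformly in the penalties.

The integrand in Lemma 1 is nonnegative. For cash and for each of the finitely many candidates, it is at most a constant times $\theta^2(\|C_t\|+\|C_t^{-1}\|)$. By uniform integrability, the first $n$ days and the event that $\mathcal S$ is not selected contribute nothing in the limit. The remaining contribution is at most that of $\mathcal S$, which Section A.3 bounds by $c\Delta(\mathcal S)\theta^2+o(\theta^2)$. Averaging over the penalties by bounded convergence completes the proof. $\square$
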